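\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dc}{d_{\mathrm{comp}}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Optimal Exponent for Robustly Recovering the Components of an Evenly Weighted Mixture of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the components of an evenly weighted mixture of $k\geq2$ Gaussians can be recovered when an $\eps$-fraction of the samples is corrupted. The optimal worst-case error in total variation distance is $\Theta_k(\eps^{1/(2k)})$, in every dimension and with no bound on separation or condition numbers. Both the lower and the upper bound come from showing that exactly $2k$ moments are needed to determine such a mixture on the line. Up to logarithmic factors, we attain this error in polynomial time for two arbitrary Gaussians, and for any fixed $k$ when the distances between components are bounded away from $1$.
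\end{abstract}

\section{Introduction}

\subsection{Background}

Kane \cite{Kane} gave the first efficient algorithm for robustly learning an evenly weighted mixture of two arbitrary Gaussians. It estimates the two components, using Hermite moments of order up to six when they overlap, and its error is $\poly(\eps)$. Guarantees of the same form were later obtained for any fixed number of components \cite{LM1,BDJ}.

How far can the accuracy of these component estimates be improved? The last section of \cite{Kane} points to a barrier at $\eps^{1/6}$, coming from examples of Hardt and Price \cite{HP}. Those examples have unequal weights, however, and so lie outside the model of \cite{Kane}. We find the exact barrier within that model. It is $\eps^{1/4}$ for two components and $\eps^{1/(2k)}$ for $k$ components.

\subsection{Our Results}

All Gaussians in this paper have nonsingular covariance.

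\begin{definition}
An \emph{even $k$-mixture} is a distribution $X=(G_1+\cdots+G_k)/k$, where the $G_i$ are Gaussians on $\R^d$, not necessarily distinct. The \emph{component distance} between two even $k$-mixtures is
$$
\dc(X,X')=\min_{\pi\in S_k}\max_i\dtv(G_i,G'_{\pi(i)}).
$$
A batch of \emph{$\eps$-noisy samples} from $X$ consists of independent samples, of which an adversary who sees them all has replaced at most an $\eps$-fraction.
\end{definition}

Our main result is a family of examples, together with a proof that there are no worse ones.

\begin{theorem}\label{mainThm}
For every $k\geq2$ there are constants $c_k,C_k>0$ such that the following hold in every dimension $d\geq 1$.
\begin{enumerate}
\item For every $\eps\in(0,1)$ there are even $k$-mixtures with $\dtv(X,X')\leq\eps$ and $\dc(X,X')\geq c_k\eps^{1/(2k)}$.
\item Any two even $k$-mixtures satisfy $\dc(X,X')\leq C_k\,\dtv(X,X')^{1/(2k)}$.
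\end{enumerate}
\end{theorem}

\begin{corollary}\label{minimaxCor}
Let $k\geq2$, and consider estimating an arbitrary even $k$-mixture in component distance with success probability $2/3$. From $\eps$-noisy samples, error $\Omega_k(\eps^{1/(2k)})$ is unavoidable for any sample size and running time. An estimator with unbounded running time achieves $O_k(\eps^{1/(2k)})$ from $\poly(dk/\eps)$ such samples. From $n$ clean samples in a fixed dimension, the optimal error is $\Theta_{k,d}(n^{-1/(4k)})$.
\end{corollary}

Both parts of Theorem \ref{mainThm} rest on the following fact. Note that an even $k$-mixture on the line has $2k$ parameters.

\begin{theorem}\label{momentThm}
Two even $k$-mixtures on $\R$ whose moments of orders $1,\ldots,2k$ agree have the same components. For every $k$, this is false with $2k-1$ in place of $2k$.
\end{theorem}

In fact, if negative variances are formally allowed, then every vector in $\R^{2k}$ is the moment vector of exactly one even $k$-mixture (Proposition \ref{homeoProp}). It matters that the weights are equal and not just known. If $w\neq1/2$, the mixtures $wN(0,1+(1-w)t)+(1-w)N(0,1-wt)$ with $t=\pm1/2$ are different and share five moments.

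Finally, the exponent can be reached efficiently in the setting of \cite{Kane}, and also on a class of $k$-mixtures that contains our examples.

\begin{theorem}\label{algThm}
Fix $k\geq2$ and $\delta>0$. Let $X$ be an even $k$-mixture on $\R^d$, and suppose that either $k=2$ or $\dtv(G_i,G_j)\leq1-\delta$ for all $i,j$. There is an algorithm that draws $O(\log(1/\eps))$ independent batches of $\eps$-noisy samples, runs in time $\poly(d/\eps)$, and with probability at least $2/3$ returns an even $k$-mixture $\hat X$ with $\dc(X,\hat X)=\tilde O(\eps^{1/(2k)})$.
\end{theorem}

\subsection{Comparison with Prior Work}

Kalai, Moitra and Valiant \cite{KMV,MV} showed that $4k-2$ moments determine any mixture of $k$ Gaussians on the line. We know of no better worst-case bound for equal weights and general $k$, although the case $k=2$ of Theorem \ref{momentThm} can be checked by hand. Lindberg, Am\'endola and Rodriguez \cite{LAR} study the moment equations with known weights, for generic parameters. The count $2k$ also arises in a different model, with free weights and a common variance (see \cite{WY}). With free weights and variances, Hardt and Price \cite{HP} show that parameter error $\alpha$ can require $\Omega(\alpha^{-(6k-2)})$ clean samples. Corollary \ref{minimaxCor} gives $\Theta(\alpha^{-4k})$ for equal weights.

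More is known about comparing a mixture with a \emph{single} Gaussian. Zhang and Zhang \cite{ZZ}, settling a conjecture of Ho and Nguyen \cite{HN}, show that a nontrivial mixture of $k$ Gaussians shares at most $2k-1$ moments with one. Gauss--Hermite quadrature attains this. For $k=2$ it gives the classical example that we also use, but for $k\geq3$ its weights are unequal. With equal weights and a common variance, only $\Theta(\log k)$ moments can be matched \cite{DKKLP}. Our examples match the full $2k-1$ with equal weights.

In high dimensions, \cite{Kane,LM1,BDJ} recover components to error $\eps^{c}$ for an unspecified $c=c(k)>0$. Liu and Moitra \cite{LM2} learn the \emph{density} of a well-conditioned mixture to error $\tilde O(\eps)$. Their hypothesis is not a mixture of Gaussians, and they do not determine the exponent for the components. We use their moment estimator and their differential operators.

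\subsection{Techniques}

The proof in \cite{KMV,MV} builds the difference of two mixtures by alternately adding a point mass and running the heat equation. Each point mass creates up to two sign changes. We run this process on distribution functions, and we count crossings of a whole lattice of levels. Since the weights are equal, a new component shifts part of the graph by exactly one lattice step, and so it creates only one crossing. This halves the number of moments. The moment map is then an injection between manifolds of the same dimension. Invariance of domain and scaling make it onto, which produces our examples.

Projecting onto unit vectors loses factors of $d$, as is pointed out in \cite{Kane}. We instead evaluate the Hermite tensors at a possibly long Gaussian vector whose covariance has bounded Frobenius norm. This loses only constants, and it transfers our qualitative results to all dimensions. The sharp exponent then follows by induction on $k$. We rescale until the components fall into several tight groups, and show that the moments of the mixture control those of each group. The same induction gives the algorithm.

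To pass from total variation distance to moments without losing logarithms, we prove a dimension-free comparison of the $L^1$ and $L^2$ norms of a signed combination of overlapping Gaussians. This also lets us treat distant groups of components separately.

\subsection{Structure of the Paper}

Section \ref{backSec} collects notation and known results. Section \ref{lineSec} proves Theorem \ref{momentThm} and constructs the examples. Sections \ref{tensorSec} and \ref{tvSec} relate moments to parameters and to total variation distance. Section \ref{algSec} computes parameters from moments, and Section \ref{combineSec} finishes the proofs. Section \ref{concSec} lists open questions.

\section{Background}\label{backSec}

\subsection{Notation}

We identify a distribution with its density, and write $\phi$ for $N(0,I)$. Implied constants may depend on $k$ and on parameters declared to be fixed, but not on $d$. The notation $\tilde O$ hides powers of $\log(1/\eps)$. Running times count arithmetic operations, with singular value decompositions treated as exact. By \emph{hypercontractivity} we mean that, for a polynomial of bounded degree in Gaussian variables, each fixed $L^p$ norm is at most a constant times the $L^2$ norm.

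\subsection{Distance Between Gaussians}

If $S\succeq\Omega(1)I$, then by \cite[Fact 2.1]{Kane},
\begin{equation}\label{tvEq}
\dtv(N(\mu,S),N(\mu',S'))=O(|\mu-\mu'|+\|S-S'\|_F).
\end{equation}
The \emph{overlap} of $G$ and $G'$ is $\int\min(G,G')=1-\dtv(G,G')$. A family of Gaussians is \emph{$\delta$-connected} if the graph joining pairs with overlap at least $\delta$ is connected. We call $N(\mu,I+\Sigma)$ \emph{$B$-regular} if $|\mu|+\|\Sigma\|_F^{1/2}\leq B$ and $\|\Sigma\|_{\op}\leq1-1/B$.

\begin{lemma}\label{normalLem}
Fix $r$ and $\delta>0$, and let $G_i=N(\mu_i,S_i)$, $i\leq r$, be $\delta$-connected. If $G_1=\phi$, then $|\mu_i|=O(1)$, $\|S_i-I\|_F=O(1)$ and $S_i\succeq\Omega(1)I$ for all $i$. In any case, some invertible affine map makes all of the $G_i$ $O(1)$-regular.
\end{lemma}
\begin{proof}
If $G=N(\mu,S)$ and $S$ has eigenvalues $s_j$, then
\begin{equation}\label{bcEq}
-\log\int\sqrt{\phi G}=\frac14\mu^T(I+S)^{-1}\mu+\frac12\sum_j\log\frac{1+s_j}{2\sqrt{s_j}}.
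\end{equation}
For a neighbor of $\phi$ this is at most $\log(1/\delta)$. Every term is nonnegative, so each $s_j$ is $\Theta(1)$. The $j$th summand is then $\Theta((s_j-1)^2)$. This gives the first claim for neighbors of $G_1$, and composing affine maps along paths gives it in general.

For the second claim, first make $G_1=\phi$. Let $S=I+\sum_i(S_i-I)_+$, where $A_+$ is the positive part of $A$. Then $S\succeq S_i$, $I\preceq S\preceq O(1)I$ and $\|S-S_i\|_F=O(1)$. Now apply $S^{-1/2}$.
\end{proof}

\subsection{Tensors and Power Series}

Write a power series on $\R^d$ as $F(x)=\sum_\ell\langle T_\ell,x^{\otimes\ell}\rangle/\ell!$ with $T_\ell$ symmetric, and let
$$
\|F\|^2=\sum_{\ell}\|T_\ell\|_F^2/\ell!,\qquad \|F\|_{(m)}^2=\sum_{\ell\leq m}\|T_\ell\|_F^2/\ell!.
$$
For entire $F$ we have $\|F\|^2=\E|F(z)|^2$, where $z$ is a standard complex Gaussian vector. Symmetrizing a tensor does not increase its norm, so $\|FH\|_{(m)}=O_m(\|F\|_{(m)}\|H\|_{(m)})$. In the other direction we have Bombieri's inequality.

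\begin{fact}[\cite{BBEM}]\label{bombieriFact}
If $P$ and $Q$ are homogeneous polynomials, then $\|PQ\|\geq\|P\|\|Q\|$.
\end{fact}

A \emph{point} is a polynomial $q(x)=\mu\cdot x+x^T\Sigma x/2$, where $\Sigma$ is any real symmetric matrix. Its \emph{size} is $|q|=|\mu|+\|\Sigma\|_F^{1/2}$, and $|q-q'|$ is a metric. A \emph{$k$-configuration} is a multiset $\theta=\{q_1,\ldots,q_k\}$ of points, and its size is $\max_i|q_i|$. Let
$$
F_\theta=\sum_ie^{q_i},\qquad \rho(\theta,\theta')=\min_{\pi\in S_k}\max_i|q_i-q'_{\pi(i)}|.
$$
We will repeatedly use two operations.
\begin{itemize}
\item \emph{Translation} adds a point $w$ to each $q_i$. It preserves $\rho$ and multiplies $F_\theta$ by $e^w$. When $|w|=O(1)$, multiplying by $e^w$ changes $\|\cdot\|_{(m)}$ by at most a constant factor in either direction.
\item \emph{Dilation} by $\lambda>0$ substitutes $\lambda x$ for $x$. It multiplies sizes and $\rho$ by $\lambda$, and terms of degree $\ell$ by $\lambda^\ell$.
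\end{itemize}

The Hermite tensors are defined by $e^{x\cdot y-|x|^2/2}=\sum_\ell\langle h_\ell(y),x^{\otimes\ell}\rangle/\ell!$. The mean of the left side over $y\sim N(\mu,I+\Sigma)$ is $e^{q(x)}$. So if $f=\sum c_iN(\mu_i,I+\Sigma_i)$ and $F=\sum c_ie^{q_i}$, then the tensors of $F$ are $T_\ell=\int h_\ell f$. When all $\|\Sigma_i\|_{\op}<1$, Parseval's identity gives $\|F\|^2=\int f^2/\phi$.

\subsection{Robust Statistics}

The following results are needed only for Theorem \ref{algThm}.

\begin{fact}\label{robustFact}
Fix $k,m,B$ and let $\eps$ be sufficiently small. Each task below can be performed with high probability, in time $\poly(d/\eps)$, from at most two batches of $\eps$-noisy samples.
\begin{enumerate}
\item Estimate, to error $O(\sqrt\eps)$, the mean of a distribution on $\R^d$ with covariance at most $BI$ \cite[Theorem 2.2]{Kane}.
\item Estimate an arbitrary even $k$-mixture to component distance $\eps^{\Omega(1)}$ \cite[Theorem 1.6]{BDJ}.
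\item Estimate $\E h_1(X),\ldots,\E h_m(X)$ to Frobenius error $\tilde O(\eps)$, for an even $k$-mixture $X$ whose components $N(\mu_i,I+\Sigma_i)$ satisfy $|\mu_i|,\|\Sigma_i\|_F\leq B$ and $I+\Sigma_i\succeq I/B$ \cite{LM2}.
\end{enumerate}
\end{fact}

The theorem behind the second item groups the true components, and returns a Gaussian and a weight $\hat w$ for each group. To obtain the form above, repeat each Gaussian a number of times equal to the integer nearest $k\hat w$.

\section{Mixtures on the Line}\label{lineSec}

In this section $d=1$, and a point is $q(s)=as+bs^2/2$. When $b>0$, the function $e^{q}$ is the moment generating function of $N(a,b)$. Let
$$
p(\theta)=(F_\theta'(0),F_\theta''(0),\ldots,F_\theta^{(2k)}(0)).
$$
If all $b_i>0$, this is $k$ times the vector of the first $2k$ moments of $\frac1k\sum N(a_i,b_i)$.

\subsection{Counting Crossings}

Let $S(f)$ be the number of sign changes of $f$, that is, the supremum of those $r$ for which $f$ takes strictly alternating signs at some $r+1$ increasing arguments. We use the classical fact that convolving a bounded function with a Gaussian does not increase $S$ \cite{Karlin}.

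\begin{lemma}\label{crossLem}
Let $U$ be a sum of $k$ Gaussian cumulative distribution functions minus a sum of $k$ others. Then $S(U)\leq2k-1$.
\end{lemma}
\begin{proof}
List the Gaussians as $N(a_j,b_j)$ with $b_1\geq\cdots\geq b_{2k}$, and put $b_{2k+1}=0$. We can build $U$ from the zero function as follows. For $j=1,\ldots,2k$, add the step $\pm1_{[a_j,\infty)}$ with the appropriate sign, and then convolve with $N(0,b_j-b_{j+1})$, doing nothing if that variance is $0$. Every intermediate function is bounded, right-continuous and piecewise continuous. For $\tau\in(0,1)$, let
$$
Z_\tau(f)=\sum_{y\in\tau+\Z}S(f-y).
$$
We exclude the finitely many $\tau$ for which some intermediate function has a one-sided limit in $\tau+\Z$ at some $a_j$.

Convolution does not increase $Z_\tau$. Consider adding a step at $a$ to $f$. By the choice of $\tau$,
$$
Z_\tau(f)=Z_\tau(f|_{(-\infty,a)})+Z_\tau(f|_{[a,\infty)})+\#\{y\in\tau+\Z: y\text{ lies between }f(a-)\text{ and }f(a)\},
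$$
and the same formula holds after the step is added. The first term does not change. Neither does the second, because $\tau+\Z$ is invariant under adding $\pm1$. The third changes by at most $1$. Hence $Z_\tau(U)\leq2k$.

Suppose that $U$ alternates in sign at $2k+1$ arguments. Replacing $U$ by $-U$ if needed, we may assume that the first and last signs are positive. Since $U$ tends to $0$ at $\pm\infty$, we get $S(U-\tau)\geq2k+2$ for all small $\tau>0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{vanishLem}
Let $U$ be continuously differentiable, with $U$ and $U'$ decaying at a Gaussian rate. If $S(U)\leq2k-1$ and $\int e^{sx}U'(x)dx=O(s^{2k+1})$ as $s\to0$, then $U=0$.
\end{lemma}
\begin{proof}
Integration by parts shows that $U$ is orthogonal to all polynomials of degree at most $2k-1$. Some nonzero polynomial $P$ of degree $S(U)$ satisfies $PU\geq0$ everywhere. Since $\int PU=0$, we have $U=0$.
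\end{proof}

We will also use that, for distinct points $w_j$ and polynomials $P_j$, the identity $\sum P_je^{w_j}=0$ forces every $P_j$ to vanish. This follows by comparing growth rates as $s\to+\infty$.

\begin{proposition}\label{homeoProp}
The map $p$ is a homeomorphism from the space of $k$-configurations onto $\R^{2k}$.
\end{proposition}
\begin{proof}
Suppose that $p(\theta)=p(\theta')$, so that $F_\theta-F_{\theta'}=O(s^{2k+1})$. Translation preserves this, so we may assume that all $b_i$ and $b_i'$ are positive. Let $U$ be the sum of the distribution functions of the $N(a_i,b_i)$ minus those of the $N(a'_i,b'_i)$. Then $\int e^{sx}U'(x)dx=F_\theta(s)-F_{\theta'}(s)$. Lemmas \ref{crossLem} and \ref{vanishLem} give $U=0$. Thus $F_\theta=F_{\theta'}$, and so $\theta=\theta'$.

Identify a point with the complex number $a+\sqrt{-1}\,b$, and a configuration with the monic polynomial having these roots. This is a homeomorphism from the space of $k$-configurations to $\mathbb C^k\cong\R^{2k}$. By invariance of domain, the continuous injection $p$ is open. Its image contains $0$, and hence a neighborhood of $0$. The image is also invariant under the dilations $(p_\ell)\mapsto(\lambda^\ell p_\ell)$, so it is all of $\R^{2k}$.
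\end{proof}

\subsection{The Examples}

The density $N(a,b)$ satisfies $\partial_a=-\partial_x$ and $\partial_b=\partial_x^2/2$. Fix $m$ and $G=N(a,b)$, and let $\theta$ have size at most $\lambda$. Taylor's theorem in $L^1$ gives, as $\lambda\to0$,
\begin{equation}\label{taylorEq}
\Big\|\sum_iN(a+a_i,b+b_i)-\sum_{\ell\leq m}\frac{F_\theta^{(\ell)}(0)}{\ell!}(-\partial_x)^\ell G\Big\|_{L^1}=O(\lambda^{m+1}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{momentThm} and of Theorem \ref{mainThm}(1)]
Proposition \ref{homeoProp} shows that $2k$ moments suffice. It also provides a configuration $\theta$ with $p(\theta)=(0,\ldots,0,-1)$. For small $\lambda>0$, let
$$
X_\lambda=\frac1k\sum_iN(\lambda a_i,1+\lambda^2b_i),
$$
and let $X_0$ be the even mixture of $k$ copies of $N(0,1)$. The moment generating function of $X_\lambda$ is $e^{s^2/2}F_\theta(\lambda s)/k$. So $X_\lambda$ and $X_0$ share their first $2k-1$ moments but not the next one. This proves Theorem \ref{momentThm}.

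By \eqref{taylorEq} with $m=2k-1$, we have $\dtv(X_\lambda,X_0)=O(\lambda^{2k})$. We claim that some $a_i$ is nonzero when $k\geq2$. Otherwise $F_\theta^{(4)}(0)=3\sum b_i^2$. For $k=2$ this cannot equal $-1$. For $k\geq3$ it equals $0$, which forces $p(\theta)=0$. This proves the claim.

A component with $a_i\neq0$ gives $[0,\infty)$ a probability that differs from $1/2$ by $\Omega(\lambda)$. Hence $\dc(X_\lambda,X_0)=\Omega(\lambda)$. Take $\lambda$ to be a small multiple of $\eps^{1/(2k)}$. For $d>1$, take products with $N(0,I_{d-1})$.
\end{proof}

\subsection{Colliding Components}

The upper bound needs an infinitesimal form of Proposition \ref{homeoProp}.

\begin{lemma}\label{collideLem}
Let $w_1,\ldots,w_r$ be distinct points, and let $k_1,\ldots,k_r$ be positive integers with sum $k$. Let $P_j$ be real polynomials with $P_j(0)=0$ and $\deg P_j\leq2k_j$. If $\sum P_je^{w_j}=O(s^{2k+1})$, then every $P_j$ is zero.
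\end{lemma}
\begin{proof}
After a translation, each $e^{w_j}$ is the moment generating function of a Gaussian. Let $\Phi_j$ be its distribution function. For $t\in(0,1)$, Proposition \ref{homeoProp} gives a $k_j$-configuration $\theta_j(t)$ with
$$
F_{\theta_j(t)}=k_j+tP_j+O(s^{2k_j+1}).
$$
The image under $p$ of its dilation by $t^{-1/(2k_j)}$ stays bounded as $t\to0$. So $\theta_j(t)$ has size $O(t^{1/(2k_j)})$.

For small $t$, let $U_t$ be the sum of the distribution functions of the $k$ Gaussians given by the translates $w_j+\theta_j(t)$, minus $\sum k_j\Phi_j$. By \eqref{taylorEq} with $m=2k_j$, the functions $U_t/t$ converge pointwise to $U=\sum P_j(-\partial_x)\Phi_j$. Strict signs of $U$ at finitely many arguments are shared by $U_t$ for small $t$, so Lemma \ref{crossLem} gives $S(U)\leq2k-1$.

Since $P_j(0)=0$, the function $U$ is a sum of polynomials times Gaussian densities. Also $\int e^{sx}U'(x)dx=\sum P_je^{w_j}$. By Lemma \ref{vanishLem} this sum vanishes identically, and hence so does each $P_j$.
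\end{proof}

\section{From Moments to Parameters}\label{tensorSec}

We now return to arbitrary $d$.

\subsection{Restricting to a Line}

\begin{lemma}\label{directionLem}
Fix $r$ and $m$, and let $P_1,\ldots,P_r$ be real homogeneous polynomials on $\R^d$ of degree at most $m$. There is a $v\in\R^d$ such that $|P_j(v)|=O(\|P_j\|)$ for all $j$, and $|P_j(v)|=\Omega(\|P_j\|)$ whenever $P_j$ has degree $1$ or $2$.
\end{lemma}
\begin{proof}
Discard any zero polynomials. We define positive semidefinite matrices $A_j$ with $\|A_j\|_F\leq1$. If $P_j=\mu\cdot x$, let $A_j=\mu\mu^T/|\mu|^2$. If $P_j=x^T\Sigma x$, take whichever of $\Sigma_+$ and $(-\Sigma)_+$ has the larger Frobenius norm and normalize it, so that $|\tr(\Sigma A_j)|\geq\|\Sigma\|_F/\sqrt2$. For other degrees let $A_j=0$.

Let $A=\sum t_jA_j$ with the $t_j$ independent and uniform in $[1,2]$. In the linear case we always have $\mu^TA\mu\geq|\mu|^2$. In the quadratic case, conditioning on all coefficients but $t_j$ shows that $|\tr(\Sigma A)|<\|\Sigma\|_F/(4r)$ with probability less than $1/r$. Fix an $A$ for which none of these events occurs, and draw $v$ from the centered, possibly singular, normal distribution with covariance $A$. Then $\E P_j(v)^2=\Omega(\|P_j\|^2)$ in degrees $1$ and $2$.

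For any $\ell$-tensor $T$, Wick's formula gives
$$
\E\langle T,v^{\otimes\ell}\rangle^2=\langle T\otimes T,\E v^{\otimes2\ell}\rangle\leq(2\ell-1)!!\,\|A\|_F^\ell\,\|T\|_F^2,
$$
and $\|A\|_F\leq2r$. By Markov's inequality, each upper bound fails with probability at most $1/(3r)$ for a suitable constant. The same holds for each lower bound, because a polynomial $P$ of degree at most $2$ satisfies $\Pr(|P(v)|\leq t(\E P(v)^2)^{1/2})=O(\sqrt t)$ \cite{CW}. A union bound finishes the proof.
\end{proof}

Substituting $x=sv$ turns points on $\R^d$ into points on $\R$. Apply the lemma to homogeneous parts. Given boundedly many points and power series, we get a substitution that preserves the sizes of the points up to constant factors, and increases the norms $\|\cdot\|_{(m)}$ of the series by at most a constant factor.

\begin{lemma}\label{coarseLem}
For each $\alpha>0$ there is an $\eta>0$, independent of $d$, with the following property. If $k$-configurations of size at most $1$ satisfy $\|F_\theta-F_{\theta'}\|_{(2k)}\leq\eta$, then $\rho(\theta,\theta')\leq\alpha$.
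\end{lemma}
\begin{proof}
Choose the substitution for the points $q_i$, $q'_j$, $q_i-q'_j$ and the series $F_\theta-F_{\theta'}$. We get configurations on $\R$ of size $O(1)$, at distance $\Omega(\rho(\theta,\theta'))$, whose images under $p$ differ by $O(\eta)$. The claim follows because $p^{-1}$ is uniformly continuous on bounded sets.
\end{proof}

\begin{lemma}\label{linearLem}
For each $\sigma>0$ there is a $K(\sigma)$, independent of $d$, with the following property. Let $w_1,\ldots,w_r$ have size at most $1$ and mutual distances at least $\sigma$. Let $k_j$ be positive integers with sum $k$, and let $P_j$ be real polynomials with $P_j(0)=0$ and $\deg P_j\leq2k_j$. Then
$$
\sum_j\|P_j\|\leq K(\sigma)\Big\|\sum_jP_je^{w_j}\Big\|_{(2k)}.
$$
\end{lemma}
\begin{proof}
Constants in this proof may depend on $\sigma$. Let $\mathbf P$ be the vector of the $2k$ homogeneous parts $P_{j,i}$, where $1\leq i\leq2k_j$. Let $\mathbf Y$ be the vector of the parts of $\sum P_je^{w_j}$ of degrees $\ell=1,\ldots,2k$. Then $\mathbf Y=M\mathbf P$, where $M_{\ell,(j,i)}$ is the part of $e^{w_j}$ of degree $\ell-i$. The determinant $J$ of $M$ is a homogeneous polynomial of degree $O(1)$.

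Choose $v$ for the points $w_j$, $w_j-w_{j'}$ and the polynomial $J$. The restricted points lie in a fixed compact set of tuples of distinct points. By Lemma \ref{collideLem}, the one-dimensional determinant does not vanish on that set. Hence $|J(v)|=\Omega(1)$, and so $\|J\|=\Omega(1)$. Finally, $J\mathbf P=\mathrm{adj}(M)\mathbf Y$, and the entries of $\mathrm{adj}(M)$ have bounded degree and norm. Fact \ref{bombieriFact} completes the proof.
\end{proof}

\subsection{The Sharp Exponent}

We need a way to split a configuration into tight groups. Given a function $\Lambda$ with $0<\Lambda(\sigma)\leq\sigma/10$, put $\sigma_2=1/4$ and $\sigma_{r+1}=\Lambda(\sigma_r)$.

\begin{lemma}\label{gapLem}
Let $\theta$ be a $k$-configuration of diameter at least $1/4$. For some $2\leq r\leq k$, it contains points $w_1,\ldots,w_r$ at mutual distance at least $\sigma_r$ such that every point of $\theta$ is within $\Lambda(\sigma_r)$ of one of them.
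\end{lemma}
\begin{proof}
Start with two points at distance at least $1/4$. While some point is farther than $\Lambda(\sigma_r)$ from all $r$ points chosen so far, add it.
\end{proof}

\begin{proposition}\label{stabProp}
Fix $k$, $m\geq2k$ and $B$. Let $\theta,\theta'$ be $k$-configurations of size at most $B$, and let $\Delta=\|F_\theta-F_{\theta'}\|_{(2k)}$. Then
$$
\rho(\theta,\theta')=O(\Delta^{1/(2k)})\qquad\text{and}\qquad\|F_\theta-F_{\theta'}\|_{(m)}=O(\Delta).
$$
Moreover, if both have size at most $\lambda\leq1$, then the terms of $F_\theta-F_{\theta'}$ of degrees $2k+1,\ldots,m$ have norm $O(\lambda\Delta)$.
\end{proposition}
\begin{proof}
Dilation by $\lambda=O(1)$ multiplies $\Delta$ by $\Omega(\lambda^{2k})$. It multiplies $\rho$ by $\lambda$, and the terms of degrees $2k+1,\ldots,m$ by $O(\lambda^{2k+1})$. So the displayed bounds survive such a dilation, and they imply the last claim. They also survive bounded translations. We may therefore assume that $\theta\cup\theta'$ contains $0$ and has diameter $1$.

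We induct on $k$. For $k=1$ we have $\rho=1$, so $\Delta=\Omega(1)$ by Lemma \ref{coarseLem} and there is nothing to prove. Let $k\geq2$, and let $\Lambda$ be a function to be chosen. The bounds are trivial unless $\Delta$ is below a small constant. By Lemma \ref{coarseLem} we may then assume that $\rho(\theta,\theta')\leq\sigma_{k+1}$, and so $\theta$ has diameter at least $1/4$.

Apply Lemma \ref{gapLem} to $\theta$, and put $\sigma=\sigma_r$ and $\kappa=2\Lambda(\sigma)$. The two configurations split into groups $\theta_j$ and $\theta_j'$, each consisting of $k_j<k$ points within $\kappa$ of $w_j$. Let $P_j$ be the part of $e^{-w_j}(F_{\theta_j}-F_{\theta'_j})$ of degree at most $2k_j$. It has no constant term. The last claim of the proposition, applied to each group, gives
$$
\Big\|F_\theta-F_{\theta'}-\sum_jP_je^{w_j}\Big\|_{(2k)}\leq C\kappa\sum_j\|P_j\|,
$$
where $C$ depends only on $k$. Choose $\Lambda$ so that $2C\Lambda(\sigma)K(\sigma)\leq1/2$ for all $\sigma$. Lemma \ref{linearLem} then yields
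$$
\sum_j\|P_j\|\leq2K(\sigma)\Delta=O(\Delta).
$$
By induction, $\rho(\theta_j,\theta'_j)=O(\Delta^{1/(2k_j)})$ and $\|F_{\theta_j}-F_{\theta'_j}\|_{(m)}=O(\Delta)$ for each $j$. Combining the groups proves both bounds.
\end{proof}

\section{From Total Variation Distance to Moments}\label{tvSec}

The constant in the next lemma does not depend on the coefficients, however much cancellation they cause.

\begin{lemma}\label{reverseLem}
Fix $r$ and $B$. If $f$ is a real linear combination of $r$ $B$-regular Gaussians, then $(\int f^2/\phi)^{1/2}=O(\int|f|)$.
\end{lemma}
\begin{proof}
Let $F=\sum c_ie^{q_i}$ be the series of $f$, and let $L=2^r-1$. We first show that $\|F\|=O(\|F\|_{(L)})$.

For $z\in\mathbb C^d$, put $\alpha_i=\mu_i^Tz$, $\beta_i=z^T\Sigma_iz$ and $u_0(t)=F(tz)$. Following \cite{LM1,LM2}, consider the operators $D_i=\partial_t-\alpha_i-\beta_it$. Applied to $P(t)e^{q_j(tz)}$, the operator $D_i$ differentiates $P$ if $j=i$, and otherwise raises its degree by at most one. So applying $D_1$ once, $D_2$ twice, and in general $D_i$ a total of $2^{i-1}$ times, we obtain a sequence $u_0,u_1,\ldots,u_L$ with $u_L=0$.

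Each step has the form $u_\ell'=(\alpha_i+\beta_it)u_\ell+u_{\ell+1}$. Let $M(t)=t\max_i|\alpha_i|+\frac{t^2}2\max_i\mathrm{Re}\,\beta_i$. Solving this equation gives, for $t\in[0,1]$,
$$
e^{-M(t)}|u_\ell(t)|\leq|u_\ell(0)|+\int_0^te^{-M(s)}|u_{\ell+1}(s)|ds.
$$
Therefore $|F(z)|\leq e^{M(1)}\sum_{\ell<L}|u_\ell(0)|$, and so
\begin{equation}\label{growthEq}
|F(z)|^2\leq\Big(\sum_ie^{\mathrm{Re}\,\beta_i}\Big)\,e^{2\sum_i|\alpha_i|}\,\Big(\sum_{\ell<L}|u_\ell(0)|\Big)^2.
\end{equation}

Now let $z$ be a standard complex Gaussian. For $\xi=1+1/B$, regularity gives
$$
\E e^{\xi\,\mathrm{Re}\,\beta_i}=\det(I-\xi^2\Sigma_i^2)^{-1/2}=O(1).
$$
Every fixed moment of $e^{|\alpha_i|}$ is $O(1)$. Each $u_\ell(0)$ is a combination of the homogeneous parts of $F$ of degree at most $\ell$, evaluated at $z$, whose coefficients are fixed polynomials in the $\alpha_i$ and $\beta_i$. By hypercontractivity, each of its fixed $L^p$ norms is $O(\|F\|_{(L)})$. Applying H\"older's inequality to \eqref{growthEq} gives $\|F\|=O(\|F\|_{(L)})$.

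Let $g=f/\phi$, and let $g_L$ be its projection in $L^2(\phi)$ onto polynomials of degree at most $L$. Taking norms with respect to $\phi$, we have shown that $\|g\|_2=O(\|g_L\|_2)$. On the other hand,
$$
\|g_L\|_2^2=\langle g,g_L\rangle\leq\|g\|_{4/3}\|g_L\|_4=O\big(\|g\|_1^{1/2}\|g\|_2^{1/2}\|g_L\|_2\big).
$$
Together these give $\|g\|_2=O(\|g\|_1)$.
\end{proof}

\begin{corollary}\label{localCor}
For every $r$ and $\delta>0$ there is a $\gamma>0$, independent of $d$, with the following property. Let $f$ be a real linear combination of a $\delta$-connected family of at most $r$ Gaussians, and let $G$ be a member of the family. If $G(E)\leq\gamma$, then $\int_E|f|\leq\frac14\int|f|$.
\end{corollary}
\begin{proof}
Make the family $O(1)$-regular using Lemma \ref{normalLem}. By Cauchy--Schwarz and Lemma \ref{reverseLem}, $\int_E|f|=O(\phi(E)^{1/2}\int|f|)$. Regularity implies $\mathrm{KL}(\phi\|G)=O(1)$. The data processing inequality gives $\phi(E)\log(1/G(E))\leq\mathrm{KL}(\phi\|G)+\log2$. So $\phi(E)=O(1/\log(1/\gamma))$, and it suffices to take $\gamma$ small.
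\end{proof}

\section{Computing the Components}\label{algSec}

We now make Proposition \ref{stabProp} algorithmic. The first step is to achieve any fixed accuracy.

\begin{lemma}\label{warmLem}
Fix $k\geq2$ and $\alpha>0$. There are a constant $\eta_0>0$ and a polynomial time algorithm with the following guarantee. Given $\hat F$ with $\|\hat F-F_\theta\|_{(2k)}\leq\eta_0$ for a $k$-configuration $\theta$ of size at most $1$, it returns a $\tilde\theta$ of size at most $1$ with $\rho(\theta,\tilde\theta)\leq\alpha$.
\end{lemma}
\begin{proof}
Implied constants here depend only on $k$. Let $T_\ell$ and $\hat T_\ell$ be the tensors of $F_\theta$ and $\hat F$, and put $\gamma=\eta_0^{1/(2k)}$. For $1\leq\ell\leq2k$, view $\hat T_\ell$ as a $d\times d^{\ell-1}$ matrix. Let $V$ be the span of the left singular vectors of these matrices with singular value at least $\eta_0$, and let $\Pi$ be the projection onto $V$. Then $\dim V=O(\eta_0^{-2})$.

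Take unit vectors $v\in\R^d$ and $u\perp V$. For $|t|\leq1$ we have $\langle T_\ell,(v+tu)^{\otimes\ell}\rangle=\langle T_\ell,v^{\otimes\ell}\rangle+O(\eta_0)$. By Proposition \ref{stabProp} in one dimension, the pair
$$
\big(\mu_i\cdot(v+tu),\ (v+tu)^T\Sigma_i(v+tu)\big)
$$
stays within $O(\gamma)$ of a fixed set of $k$ pairs. It is continuous in $t$, so it varies by $O(\gamma)$. Comparing $t=\pm1$ shows that $\mu_i\cdot u$ and $v^T\Sigma_iu$ are $O(\gamma)$. Hence $|\mu_i-\Pi\mu_i|=O(\gamma)$, and $R_i=\Sigma_i-\Pi\Sigma_i\Pi$ has operator norm $O(\gamma)$.

Let $\mathcal L$ be the space of symmetric $A$ with $\Pi A\Pi=0$. It contains each $R_i$. For $A\in\mathcal L$ with $\|A\|_F=1$,
\begin{align*}
\langle T_4,A\otimes A\rangle&=\sum_i\Big[(\langle\Sigma_i,A\rangle+\mu_i^TA\mu_i)^2+2\tr(A\Sigma_iA\Sigma_i)+4\mu_i^TA\Sigma_iA\mu_i\Big]\\
&=\sum_i\langle R_i,A\rangle^2+O(\gamma).
\end{align*}
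To see the second equality, note that $\langle\Sigma_i,A\rangle=\langle R_i,A\rangle$. In the other terms, replacing $\mu_i$ by $\Pi\mu_i$ and $\Sigma_i$ by $\Pi\Sigma_i\Pi$ costs $O(\gamma)$ and makes them vanish.

Let $W$ be the span of the top $k$ eigenvectors of the quadratic form that $\hat T_4$ defines on $\mathcal L$, or all of $\mathcal L$ if $\dim\mathcal L<k$. The remaining eigenvalues are $O(\gamma)$, so each $R_i$ is within $O(\sqrt\gamma)$ of $W$.

Consider configurations of size at most $1$ with vectors in $V$ and matrices in $\mathrm{Sym}^2V\oplus W$. Enumerate a $\gamma$-net of them in the Euclidean and Frobenius norms; its cardinality is bounded independently of $d$. Return the $\tilde\theta$ minimizing $\|\hat F-F_{\tilde\theta}\|_{(2k)}$. The minimum is $O(\sqrt\gamma)$, so Proposition \ref{stabProp} gives $\rho(\theta,\tilde\theta)=O(\gamma^{1/(4k)})$. This is at most $\alpha$ when $\eta_0$ is small.
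\end{proof}

For the sake of the recursion, the full algorithm also predicts the higher moments.

\begin{proposition}\label{algProp}
Fix $k$, $m\geq2k$ and $B$. Suppose we are given $\eta>0$ and $\hat F$ with $\|\hat F-F_\theta\|_{(2k)}\leq\eta$, for a $k$-configuration $\theta$ of size at most $B$. In time $\poly(d,\log(2+1/\eta))$ we can compute a $k$-configuration $\hat\theta$ and a polynomial $H$ with
$$
\rho(\theta,\hat\theta)=O(\eta^{1/(2k)})\qquad\text{and}\qquad\|H-F_\theta\|_{(m)}=O(\eta).
$$
\end{proposition}
\begin{proof}
If $\eta=\Omega(1)$, we may return zeros. If $k=1$, we read off $\mu$ and $\Sigma$ to error $O(\eta)$ from $T_1=\mu$ and $T_2=\Sigma+\mu\mu^T$, which suffices. We proceed by induction on $k$.

\emph{Rescaling.} Suppose that $\theta$ is known to have size at most $\lambda=O(1)$. Dilating by $1/\lambda$ gives an instance of size at most $1$ with error $O(\eta/\lambda^{2k})$. Solving it and dilating back gives $\theta$ to error $O(\eta^{1/(2k)})$. It also gives the terms of $F_\theta$ of degrees $2k+1,\ldots,m$ to error $O(\lambda\eta)$. The lower terms of $H$ can be copied from $\hat F$. So it is enough to solve the rescaled instance, and the constants here do not depend on $\lambda$.

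\emph{Finding the scale.} Let $\Lambda$ be a function to be chosen, and take $\alpha=\sigma_{k+1}$ in Lemma \ref{warmLem}. We maintain a point $w$ and a radius $\lambda$ such that $\theta$ lies within $\lambda$ of $w$. Initially $w=0$ and $\lambda=B$, and at all times $|w|\leq2B$. Translate the original data by $-w$ and dilate by $1/\lambda$. This gives an instance with error $\eta'=C\eta/\lambda^{2k}$, for a suitable constant $C$.

If $\eta'>\eta_0$, zeros solve this instance and we are done. Otherwise compute $\tilde\theta$ by Lemma \ref{warmLem}. If its diameter is less than $1/4$, the rescaled configuration lies within $1/2$ of any point of $\tilde\theta$. We then move $w$ to the corresponding point, halve $\lambda$ and repeat. This happens $O(\log(2+1/\eta))$ times.

\emph{Separating the groups.} It remains to solve a rescaled instance $(\hat F,\eta')$, with configuration $\theta$, in which $\tilde\theta$ has diameter at least $1/4$. Apply Lemma \ref{gapLem} to $\tilde\theta$, and put $\sigma=\sigma_r$ and $\kappa=2\Lambda(\sigma)$. Then $\theta$ splits into groups $\theta_j$ within $\kappa$ of the $w_j$, and their cardinalities $k_j<k$ are known. Up to degree $m$, write
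$$
e^{-w_j}F_{\theta_j}=k_j+P_j+Q_j,
$$
where $P_j$ has the terms of degrees $1,\ldots,2k_j$ and $Q_j$ has the rest.

Suppose that we have estimates $\hat Q_j$ of total error at most $\beta$. Initially we take $\hat Q_j=0$ and $\beta=O(1)$. By least squares, find $\hat P_j$ with terms of degrees $1,\ldots,2k_j$ that minimize
$$
\Big\|\hat F-\sum_je^{w_j}(k_j+\hat P_j+\hat Q_j)\Big\|_{(2k)}.
$$
The true $P_j$ achieve $O(\eta'+\beta)$. So by Lemma \ref{linearLem}, the $\hat P_j$ have error $O(K(\sigma)(\eta'+\beta))$.

Now run the algorithm for $k_j$ points on $k_j+\hat P_j$, rescaling with $\lambda=\kappa$. This gives new $\hat Q_j$ of total error $O(\kappa K(\sigma)(\eta'+\beta))$, where the implied constant depends only on $k$ and $m$. Choose $\Lambda$ so that this is at most $(\eta'+\beta)/2$. After $O(\log(2+1/\eta'))$ rounds we have $\beta\leq2\eta'$. One more round gives every $P_j$ and $Q_j$ to error $O(\eta')$, and every $\theta_j$ to error $O((\eta')^{1/(2k_j)})$. Combining the groups gives $H$ and $\hat\theta$. The recursion has depth at most $k$, which gives the running time.
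\end{proof}

\section{Putting Everything Together}\label{combineSec}

\begin{proof}[Proof of Theorem \ref{mainThm}(2)]
Let $\eps=\dtv(X,X')$. We may assume that $\eps<1/(4k)$. Put $\delta_0=1/2$. Given $\delta_t$, take $\gamma$ from Corollary \ref{localCor} with $r=2k$ and $\delta=\delta_t$, and let $\delta_{t+1}=\min(\delta_t,\gamma/(2k))$.

Partition the $2k$ components of $X$ and $X'$ into maximal $\delta_t$-connected classes. The partition coarsens as $t$ grows, so for some $t<2k$ it is the same for $t$ and $t+1$. Each class is then $\delta_t$-connected, and Gaussians in different classes have overlap less than $\delta_{t+1}$.

Let $f_j$ be the sum of the components of $X$ in class $j$ minus the sum of those of $X'$. Choose a representative of each class, and partition $\R^d$ into sets $E_j$ according to which representative has the largest density. The $j$th representative has mass at most $2k\delta_{t+1}\leq\gamma$ outside $E_j$. By Corollary \ref{localCor},
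$$
2k\eps=\int\Big|\sum_jf_j\Big|\geq\sum_j\Big(\int_{E_j}|f_j|-\int_{\R^d\setminus E_j}|f_j|\Big)\geq\frac12\sum_j\int|f_j|.
$$
In particular $|\int f_j|<1$. This integral is an integer, so class $j$ contains the same number $k_j$ of components from each mixture.

Make class $j$ $O(1)$-regular by an affine map, and let $\theta_j,\theta'_j$ be the resulting configurations. Lemma \ref{reverseLem} gives $\|F_{\theta_j}-F_{\theta'_j}\|=O(\eps)$. Proposition \ref{stabProp} then gives $\rho(\theta_j,\theta'_j)=O(\eps^{1/(2k_j)})$. By \eqref{tvEq}, the components in the class can be matched to total variation distance $O(\eps^{1/(2k)})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimaxCor}]
Take the examples $X_0,X_\lambda$ with $\dtv(X_0,X_\lambda)\leq\eps/10$ and $\lambda=\Omega(\eps^{1/(2k)})$. Couple their samples optimally. With probability at least $0.9$ they differ in at most an $\eps$-fraction of places, and the adversary can then turn one into the other. An estimator that succeeds with probability $2/3$ for both mixtures must therefore sometimes give one answer that is accurate for both. By the triangle inequality, its error is $\Omega(\lambda)$.

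Without noise, Lemma \ref{reverseLem} gives $\chi^2(X_\lambda\|X_0)=O(\lambda^{4k})$. So $n$ samples cannot distinguish the two with probability $2/3$ when $\lambda$ is a small multiple of $n^{-1/(4k)}$.

For the upper bounds, consider the sets on which one even $k$-mixture has larger density than another. They form a class of VC dimension $D=\poly(dk)$ \cite[Theorem 8.14]{AB}. Corruption changes the empirical mass of any set by at most $\eps$. Hence the minimum distance estimate for this class \cite{DL} is an even $k$-mixture that, with probability at least $2/3$, has total variation error $O(\eps+\sqrt{D/n})$. Now apply Theorem \ref{mainThm}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{algThm}]
We may assume that $\eps$ is small. Use Fact \ref{robustFact}(2) to obtain Gaussians $\hat G_i$ within $\eps^{\Omega(1)}$ of the $G_i$.

Suppose first that all overlaps are at least $\delta$. Change coordinates so that $\hat G_1=\phi$. By Lemma \ref{normalLem}, the configuration $\theta$ of $X$ has size $O(1)$, and all covariances are at least $\Omega(1)I$. Fact \ref{robustFact}(3) gives $\hat F$ with $\|\hat F-F_\theta\|_{(2k)}=\tilde O(\eps)$. Proposition \ref{algProp} and \eqref{tvEq} then give the components to error $\tilde O(\eps^{1/(2k)})$.

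Now let $k=2$, and let $\delta$ be a small absolute constant. Estimate the overlap of $\hat G_1$ and $\hat G_2$ by sampling. This certifies either that the previous case applies, or that $G_1$ and $G_2$ have overlap at most $3\delta$. In the latter case we refine the estimates iteratively. Implied constants below do not depend on $\delta$.

Suppose that both current estimates have error at most $\beta\leq\delta$, and let $f_i=G_i-\hat G_i$. By \eqref{bcEq}, $G_i$ is $2$-regular in coordinates where $\hat G_i=\phi$. So Lemma \ref{reverseLem} gives $\int f_i^2/\hat G_i=O(\beta^2)$.

Take coordinates with $\hat G_1=\phi$. Let $E=\{\hat G_1\geq\hat G_2\}$ and $\omega=\min(\hat G_1,\hat G_2)$, so that $\omega\leq\phi$ and $\int\omega=O(\delta)$. Let $P$ have degree at most $4$ and $\int P^2\phi=O(1)$. Cauchy--Schwarz and hypercontractivity give
\begin{equation}\label{leakEq}
\int_{\R^d\setminus E}|Pf_1|+\int_E|Pf_2|=O(\beta)\Big(\int P^2\omega\Big)^{1/2}=O(\beta\delta^{1/4}).
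\end{equation}

Let $h=(h_1,h_2)$ and $Y=1_E(X)h(X)$. On $E$ the density of $X$ is at most $\phi+|f_1|+|f_2|$. Applying \eqref{leakEq} and the bound on $f_1$ to $P=\langle u,h\rangle^2$ for unit $u$ shows that $Y$ has covariance $O(1)I$. By Fact \ref{robustFact}(1), a fresh batch gives $\E Y$ to error $O(\sqrt\eps)$. Applying \eqref{leakEq} to $P=\langle u,h\rangle$, and using $\int h\phi=0$, we get
$$
2\E Y-\int_Eh\,(\hat G_1+\hat G_2)=\int_Eh\,(f_1+f_2)=\E h(G_1)+O(\beta\delta^{1/4})
$$
in Euclidean norm. The integral on the left can be estimated by sampling from the $\hat G_i$.

The vector $\E h(G_1)$ determines the mean and covariance of $G_1$. By \eqref{tvEq} we obtain $G_1$, and symmetrically $G_2$, to error $O(\sqrt\eps+\beta\delta^{1/4})$. For small $\delta$ this is at most $\beta/2+O(\sqrt\eps)$. After $O(\log(1/\eps))$ rounds the error is $O(\sqrt\eps)$, which is better than required.
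\end{proof}

\section{Conclusions and Further Work}\label{concSec}

In the model of \cite{Kane}, the components can be recovered in polynomial time to error $\tilde O(\eps^{1/4})$, and no algorithm achieves $o(\eps^{1/4})$. For $k$ components the statistical limit is $\Theta_k(\eps^{1/(2k)})$. We leave three questions open.

First, when $k\geq3$ our efficient algorithm needs the components to overlap, while Theorem \ref{mainThm} does not. Removing the assumption would require an algorithmic version of the separation into classes in Section \ref{combineSec}.

Second, our constants come from compactness and our examples from invariance of domain. We do not know how $c_k$ and $C_k$ behave as $k$ grows, and we have no formula for the examples for general $k$.

Third, Lemma \ref{crossLem} uses an arithmetic property of the weights. By repeating components, Theorem \ref{momentThm} shows that $2r$ moments distinguish mixtures whose weights are all multiples of $1/r$. It would be interesting to find the exact number of moments, and the exact exponent, for each fixed vector of weights.

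\end{document}
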